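# LIMITS TO ESTIMATING THE DISTRIBUTION OF THE MAXIMUM LIKELIHOOD ESTIMATOR IN NONDECOMPOSABLE LOG-LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

Consider Poisson sampling in a log-linear model of dimension $p$, and let $\kappa$ be the largest asymptotic variance of a fitted log-expectation. We study estimation of the distribution of standardized linear contrasts of the maximum likelihood estimator. For every nondecomposable generating class, with arbitrary numbers of levels (one level permitted), no method is consistent over all tables with $\kappa p^{1/2}\le\varepsilon$, however small $\varepsilon>0$ is. The bound is sharp: if $\kappa p^{1/2}\to0$, a bootstrap from a bias-reduced fit is consistent in any log-linear model. For a fixed decomposable class, a consistent estimator exists as soon as $pe^{-1/\kappa}\to0$.

*AMS subject classifications.* Primary 62F40; secondary 62H17.

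*Key words and phrases.* Bootstrap, decomposability, dimension asymptotics, lower bounds, bias reduction.

## 1. Introduction

Sauermann (1989) proved that the parametric bootstrap is consistent for linear contrasts of the maximum likelihood estimator (mle) in decomposable log-linear models with boundedly many generators, provided that

$$\kappa p^{2/3}(\log p)^{1/3}\to0. \tag{A}$$

He left open whether (A) can be weakened. He also expected that decomposability, which supplies a formula for the mle, could be dispensed with.

We ask how far a condition of this kind can be weakened if *any* estimator of the distribution is admitted. Under Poisson sampling, with the numbers of levels unrestricted, the answer depends on decomposability.

1. For every nondecomposable generating class and every $\varepsilon>0$, consistent estimation is impossible under $\kappa p^{1/2}\le\varepsilon$.
2. Under $\kappa p^{1/2}\to0$ it is possible in all log-linear models. One adds half of its estimated leverage to each count, refits, and resamples from this fit.
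3. For a fixed decomposable class it is possible under $pe^{-1/\kappa}\to0$.

Thus the admissible dimension is exponential in $1/\kappa$ for decomposable classes and quadratic for all others, including the model of no three-factor interaction and the four-cycle. The main result is the first one. Its proof also shows that the exponent $2/3$ in (A) cannot be lowered for the ordinary bootstrap in any nondecomposable class.

The closest later results give sufficient conditions. Bellio, Kosmidis, Salvan and Sartori (2020) justify the parametric bootstrap of likelihood pivots for $q$ strata of size $m$ when $q=o(m^3)$. Lin, Su, Mou, Ding and Wainwright (2024) prove asymptotic normality of jackknifed $Z$-estimators based on $N$ observations when $p^{3/2}/N$ is small up to logarithmic factors. If $\kappa\asymp p/N$, this is the order in statement 2, which needs neither logarithms nor further assumptions on the design. We know of no earlier lower bound for log-linear models that covers all estimators of the distribution.

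Several ideas are borrowed. The half-leverage adjustment is that of Firth (1993). Resampling from a fit other than the mle is discussed by Putter and van Zwet (1996) and Zhao and Candès (2022). Contiguous alternatives are used to rule out estimation of a sampling distribution by Leeb and Pötscher (2006). The bias in our example is of the Neyman and Scott (1948) type. Encoding linear equations in a three-way table by repeated doubling goes back to De Loera and Onn (2006). The additional difficulty here is to control both $p$ and the variance in every cell up to constant factors.

Section 2 fixes notation and Section 3 states the results. The lower bounds are proved in Section 4 and the upper bounds in Section 5. Section 6 discusses their scope.

## 2. Preliminaries

A table $n=(n_i:i\in I)$ has independent Poisson entries with means $m=e^u$. Here $u$ lies in a subspace $H\subset\mathbf R^I$ of dimension $p\ge1$, and $P_u$ denotes the distribution of $n$. Operations on vectors are componentwise. Write

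$$(x,y)=\sum x_iy_i,\qquad \langle x,y\rangle_v=\sum e^{v_i}x_iy_i .$$

Let $\|\cdot\|_v$ be the norm, and $\pi_v$ the orthogonal projection onto $H$, belonging to the second inner product. Put

$$\sigma_v(c)=\max\{(c,x):x\in H,\ \|x\|_v\le1\}=\|\pi_v(e^{-v}c)\|_v .$$

With $1_i$ the indicator of cell $i$, define

$$\kappa_i(v)=\sigma_v(1_i)^2,\qquad \kappa(v)=\max_i\kappa_i(v),\qquad h_i(v)=e^{v_i}\kappa_i(v).$$

The leverages $h_i(v)$ are the diagonal entries of the Euclidean projection onto $e^{v/2}H$. We have

$$\sum_i h_i(v)=p,\qquad |x_i|\le\kappa_i(v)^{1/2}\|x\|_v\quad(x\in H). \tag{2.1}$$

The argument or subscript $v$ is omitted when $v=u$.

For $x\in\mathbf R^I$ there is at most one $v\in H$ with $e^v-x\in H^\perp$, the Euclidean complement. Call it $U(x)$. If there is none, we say that $U(x)$ does not exist and assign it the value $0$. The mle is $\hat u=U(n)$, and its linear approximation is $L=\pi((n-m)/m)$. We write $\varphi(x)=e^x-1-x$.

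For a factorial table, a generating class $\mathfrak A=\{E_1,\dots,E_T\}$ covering the factors defines the model $H(\mathfrak A)=\sum_tH(E_t)$. Here $H(E)$ consists of the vectors depending only on the factors in $E$. The class is *decomposable* if it can be ordered so that, for $t\ge2$, the set $F_t=E_t\cap(E_1\cup\dots\cup E_{t-1})$ lies in a single earlier generator. Each factor may have any positive number of levels.

We consider sequences of models and suppress the index. A sequence of contrasts $c$ is *normed* if $\sigma_u(c)\to1$. Let $G_v$ be the law of $(c,\hat u-v)$ under $P_v$, and let $\delta$ be the Prohorov distance. An *estimator* $\hat G$ assigns a law on $\mathbf R$ to each table, and may depend on $H$ and $c$. It is *consistent* if $\delta(\hat G,G_u)\to0$ in $P_u$-probability. Sauermann's bootstrap is $G_{\hat u}$.

## 3. Conditions for consistent estimation

**THEOREM 1.** *Let $\mathfrak A$ be nondecomposable and let $\varepsilon>0$. There are $\eta>0$ and sequences of numbers of levels, of parameters $u^0,u^1\in H(\mathfrak A)$ and of contrasts $c$, with $p\to\infty$, such that the following hold.*

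(a) *For $j=0,1$ we have $\kappa(u^j)p^{1/2}\le\varepsilon$, the contrast is normed at $u^j$, and the mle exists with $P_{u^j}$-probability tending to one.*

(b) $\displaystyle\liminf\ \inf_{\hat G}\ \max_{j=0,1}P_{u^j}\{\delta(\hat G,G_{u^j})\ge\eta\}\ge\tfrac16 .$

The contrast is a multiple of a single log odds ratio. If $\mathfrak A$ is a cycle, or omits only the highest interaction, all numbers of levels in the example tend to infinity. Every other nondecomposable class is reduced to one of these by giving some factors a single level.

**THEOREM 2.** *Let the models $H$ be arbitrary, let $c$ be normed, and assume $\kappa p^{1/2}\to0$. Then*

$$\tilde u=U\big(n+\tfrac12h(\hat u)\big)$$

*exists with probability tending to one, and $G_{\tilde u}$ is consistent.*

Only the resampling distribution has been changed. The bootstrap tables are still fitted by maximum likelihood.

For a decomposable class, let $\sum^\pm$ denote summation over the cells $j$ of the marginal tables, with sign $+$ for $E_1,\dots,E_T$ and sign $-$ for $F_2,\dots,F_T$. In such sums $n_j,m_j,c_j$ denote marginal totals. Let $\psi$ be the digamma function.

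**THEOREM 3.** *Let the models be decomposable with bounded $T$, let $c$ be normed, and assume $pe^{-1/\kappa}\to0$. Then the normal law with mean and variance*

$$\sum\nolimits^\pm c_j\{\log(n_j\vee1)-\psi(n_j+1)\},\qquad \Big|\sum\nolimits^\pm \frac{c_j^2}{n_j+1}\Big|$$

*is a consistent estimator.*

In a saturated model with equal means, the mle exists with probability $(1-e^{-1/\kappa})^p$. There the condition of Theorem 3 is already needed for existence. The three theorems immediately give a characterization of decomposability.

**COROLLARY.** *Fix $\mathfrak A$ and $a>0$. Some estimator is consistent for all sequences of tables under $H(\mathfrak A)$ with $\kappa p^a\to0$, and all normed contrasts, if and only if $\mathfrak A$ is decomposable or $a\ge1/2$.*

Our construction also limits two statements in Sauermann's paper directly.

**THEOREM 4.** *Let $\mathfrak A$ be nondecomposable and let $\varepsilon>0$. There are sequences of tables under $H(\mathfrak A)$, along which $p\to\infty$ and the mle exists with probability tending to one, of each of the following kinds.*

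(a) *$\kappa p^{1/2}\le\varepsilon$, and $\|\hat u-u\|_\infty$ is bounded away from zero in probability.*

(b) *$\kappa p^{2/3}\le\varepsilon$, and $G_{\hat u}$ is inconsistent for some normed contrast.*

By (a), the rate $\|\hat u-u\|_\infty=O_p((\kappa\log p)^{1/2})$ in Sauermann's Proposition 3 fails in every nondecomposable class.

The lower bounds use an *auxiliary model* with parameters $(\tau,\alpha_1,\dots,\alpha_q)$. It consists of independent Poisson counts $N_0$ and $N_r^\pm$, $1\le r\le q$, with

$$EN_0=Me^\tau,\qquad EN_r^\pm=\mu(\tau)e^{\pm\alpha_r},\qquad \mu(\tau)=Me^{-\tau/(2A)}. \tag{3.1}$$

Put $\Delta_r=N_r^+-N_r^-$ and $\nu_r=E\Delta_r$. Let $B(\tau)>0$ solve

$$e^\tau(e^B-1)+wB=\beta,\qquad w=\frac q{2A^2},\quad \beta=\frac q{4AM}. \tag{3.2}$$

**PROPOSITION 1.** *The mle in* (3.1) *always exists. Suppose that $A\to\infty$, $q\sim A^2$, $A=O(M)$, $M=o(A^2)$, $\tau\to0$ and $\sum\nu_r^4=O(qM^2)$. Then, in distribution,*

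$$\big(e^{B(\tau)}+\tfrac12\big)M^{1/2}\{\hat\tau-\tau-B(\tau)\}\to N(0,\tfrac32).$$

When $M\asymp A$, a change of $\tau$ by one standard error changes the bias $B(\tau)$ by a fixed fraction of a standard error. This is what makes the distribution inestimable.

The next proposition finds (3.1) inside every nondecomposable model. For $f\in H$, let $I_+,I_0,I_-$ be the sets of cells where $f$ is positive, zero and negative. Put

$$H_0=\{x\in H:x=0\text{ on }I_+\}.$$

**PROPOSITION 2.** *Let $\mathfrak A$ be nondecomposable, let $k\to\infty$ through multiples of $3$, and put $A=2^{k/3}$. There are numbers of levels, integers $q\sim A^2$ and vectors $f\in H(\mathfrak A)$ such that $p\sim2A^2$ and $H_0$ has linear coordinates $(\tau,\alpha_1,\dots,\alpha_q)$ with these properties.*

(i) *$I_0$ has $2q+1$ cells, at which $x\in H_0$ takes the values $\tau$ and $-\tau/(2A)\pm\alpha_r$.*

(ii) *$\|x\|_\infty\le6(|\tau|+\max_r|\alpha_r|)$ for $x\in H_0$.*

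(iii) *On $H_0$, the coordinate $\tau$ equals a log odds ratio formed from four cells.*

Theorem 2 rests on two expansions. Define

$$b(v)=U\big(e^v-\tfrac12h(v)\big)-v,\qquad u^\circ=U\big(n+\tfrac12h(u)\big).$$

**PROPOSITION 3.** *If $\kappa p^{1/2}\to0$, then $b(u)$ eventually exists and satisfies $\|b(u)\|\le(\kappa p)^{1/2}$. With probability tending to one, $\hat u$ and $u^\circ$ exist, and*

$$\hat u=u+L+b(u)+R,\qquad u^\circ=u+L+R^\circ .$$

*Here $\|R\|$ and $\|R^\circ\|$ are $O_p((\kappa p)^{1/2})$. For normed $c$, both $(c,R)$ and $(c,R^\circ)$ are $o_p(1)$.*

## 4. Proofs—nondecomposable models

**PROOF OF PROPOSITION 1.** Let $S_r=N_r^++N_r^-$. The likelihood equation for $\alpha_r$ is $2\mu(\hat\tau)\sinh\hat\alpha_r=\Delta_r$. Substitution shows that $\hat\tau$ is the zero of

$$\Psi(s)=N_0-Me^s+\frac1{2A}\sum_r\Big\{\sqrt{\Delta_r^2+4\mu(s)^2}-S_r\Big\}.$$

This function decreases strictly from $+\infty$ to $-\infty$, which proves existence.

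Put $s_r=ES_r=\operatorname{Var}\Delta_r=(\nu_r^2+4\mu(\tau)^2)^{1/2}$. The Schwarz inequality gives $\sum\nu_r^2=O(qM)$, whence $\sum s_r=2q\mu(\tau)+O(q)$. Since $E(\Delta_r-\nu_r)^4=3s_r^2+s_r$, we also have

$$\sum E\Delta_r^4=O(qM^2). \tag{4.1}$$

By independence, therefore,

$$\sum(\Delta_r^2-\nu_r^2)=2q\mu(\tau)+O(q)+O_p(q^{1/2}M).$$

We apply the inequality

$$\Big|\sqrt{x^2+4\mu^2}-2\mu-\frac{x^2}{4\mu}\Big|\le \frac{x^4}{64\mu^3}$$

to $(\Delta_r,\mu(s))$ and to $(\nu_r,\mu(\tau))$. Uniformly for bounded $s$, we have $\mu(s)=M(1+O(1/A))$, and so

$$\sum_r\Big\{\sqrt{\Delta_r^2+4\mu(s)^2}-s_r\Big\}=2q\{\mu(s)-\mu(\tau)\}+\frac q2+O_p(A).$$

The first term on the right is $-qM(s-\tau)/A+O(M)$. Since $1+M/A=o(M^{1/2})$, it follows that

$$\Psi(s)=M\{e^\tau-e^s-w(s-\tau)+\beta\}+M^{1/2}\{Z+o_p(1)\},$$

where

$$Z=M^{-1/2}\Big\{N_0-Me^\tau-\frac1{2A}\sum(S_r-s_r)\Big\}.$$

The variables $N_0$ and $\sum S_r$ are independent Poisson with diverging means. Hence $Z\to N(0,3/2)$.

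The deterministic term of $\Psi$ vanishes at the bounded point $s_0=\tau+B(\tau)$, with derivative $-M(e^{s_0}+w)$. Now use $\{\hat\tau\le s\}=\{\Psi(s)\le0\}$ at $s=s_0+xM^{-1/2}/(e^{B(\tau)}+1/2)$. □

For the embedding we need a matrix with unit diagonal and one very large entry, which is determined by its vanishing interactions. Define $a^*=(a^*_{ij}:0\le i,j\le k)$ as follows. For $0\le l<k/3$, rows $1,2$ and columns $3l+1,3l+2,3l+3$ contain the block

$$2^l\begin{pmatrix}1&2&1\\1&1&0\end{pmatrix}.$$

For $i\ge3$ put $a^*_{i1}=a^*_{ii}=1$. All other entries are zero. Thus

$$a^*_{jj}=1\ \ (j\ge1),\qquad a^*_{1,k-1}=A,\qquad 0\le a^*_{ij}\le A.$$

The *interaction* of a matrix $x$ on a rectangle $\{i,i'\}\times\{j,j'\}$ is $x_{ij}-x_{ij'}-x_{i'j}+x_{i'j'}$. Call a rectangle *flat* if $a^*$ has interaction zero on it.

**LEMMA 1.** *If a matrix $a$ vanishes in row $0$ and column $0$ and has interaction zero on all flat rectangles, then $a=\theta a^*$ for some $\theta$.*

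**PROOF.** Rectangles using row $0$ or column $0$ show that equal entries of $a^*$ within a row or column are also equal in $a$. Hence the zeros of $a^*$ are zeros of $a$, and $a_{i1}=a_{ii}=\theta:=a_{11}$ for $i\ge1$.

Suppose $a_{1,3l+1}=x$. Then $a_{1,3l+3}=a_{2,3l+1}=a_{2,3l+2}=x$. The last two columns of the block form a flat rectangle, so $a_{1,3l+2}=2x$. If there is a next block, equality within row $1$ gives $a_{1,3l+4}=2x$. Induction on $l$ finishes the proof. □

**PROOF OF PROPOSITION 2.** *Step 1: No three-factor interaction.* Take cells $(i,j,y)$ with $0\le i,j\le k$ and $K\sim A^2/k$ layers $y$. Put

$$f(i,j,y)=W_{ij}+\xi_i^y+\zeta_j^y,\qquad W_{ij}=2\cdot1(i=j\ne0).$$

This vector belongs to the model. There are four kinds of layer. Below, $d$ is the number of factors in use; in this step $d=3$.

- One *reference layer* $y_0$ has $\xi_0=21d$, $\zeta_0=0$, all other $\xi$ equal to $1$, and all other $\zeta$ equal to $-4$. Here $f$ is positive on row $0$ and column $0$, and negative elsewhere.
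- Each flat rectangle $\{i,i'\}\times\{j,j'\}$ has a *constraint layer*, with $\xi_i=\zeta_j=9$, $\xi_{i'}=\zeta_{j'}=3$ and all other values $-6$. Here $f$ is positive on row $i$, on column $j$ and at $(i',j')$, and negative elsewhere.
- One *special layer* has $\xi_0=\zeta_0=4$, $\xi_1=\zeta_{k-1}=0$ and all other values $-3$. Here $f$ is positive on row $0$ and column $0$, zero at $(1,k-1)$, and negative elsewhere.
- The remaining *bulk layers* have $\xi_0=\zeta_0=1/2$ and all other values $-1/2$. Here $f$ is positive on the diagonal, zero at $(j,0)$ and $(0,j)$ for $j\ge1$, and negative elsewhere.

Only $O(k^4)=o(K)$ layers are not bulk layers. Let $r=(j,y)$ run over $1\le j\le k$ and the bulk layers. The number of these pairs is $q\sim A^2$, and $p=(2k+1)K+k^2\sim2A^2$.

The model consists of the vectors satisfying

$$x(i,j,y)=a_{ij}+x(i,0,y)+x(0,j,y)-x(0,0,y), \tag{4.2}$$

where $a$ vanishes in row $0$ and column $0$. For $x\in H_0$, the constraint layers and Lemma 1 force $a=(\tau/A)a^*$ for some $\tau$.

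In each layer outside the bulk, $x$ vanishes on a full row and a full column. Every other entry is therefore an interaction of $(\tau/A)a^*$, and has modulus at most $2|\tau|$. The entry at $(1,k-1)$ in the special layer is $\tau$.

In a bulk layer, vanishing on the diagonal is equivalent to $x(0,0,y)=0$ together with

$$x(j,0,y)=-\frac\tau{2A}+\alpha_{(j,y)},\qquad x(0,j,y)=-\frac\tau{2A}-\alpha_{(j,y)}$$

for some $\alpha_{(j,y)}$, $j\ge1$. Conversely, these prescriptions give an element of $H_0$ for every $(\tau,\alpha)$. This proves (i). By (4.2), property (ii) holds with constant $2$. The rectangle $\{0,1\}\times\{0,k-1\}$ in the special layer gives (iii).

*Step 2: No $d$-factor interaction, $d\ge4$.* Let $y$ range over $\{0,\dots,s\}^{d-2}$, where $s=\lceil(A^2/k)^{1/(d-2)}\rceil$. Call a layer *inner* if no coordinate of $y$ is zero. Use Step 1 on the $K=s^{d-2}$ inner layers. Make $y=0$ a further reference layer, and put $f=W+1$ on all remaining layers. Then $f$ still has the form $W_{ij}+\xi_i^y+\zeta_j^y$, so it lies in the model.

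Let $x_Q(y)$ be the interaction of layer $y$ on a rectangle $Q$, and let $y^J$ be $y$ with the coordinates in $J$ set to zero. Membership in the model means that

$$\sum_J(-1)^{|J|}x_Q(y^J)=0$$

for all $Q$ and all inner $y$. For $x$ vanishing on $I_+$ this reads $x_Q(y)=(-1)^{d-1}x_Q(0)$. So the inner layers range over exactly the space $H_0$ of Step 1, and layer $0$ equals $(-1)^{d-1}(\tau/A)a^*$. Properties (i)–(iii) persist. Since $k/s\to0$,

$$p=(k+1)^2(s+1)^{d-2}-k^2s^{d-2}\sim2kK\sim2A^2 .$$

*Step 3: The cycle of length $d\ge4$.* Name the factors $y,i,z_1,\dots,z_g$ in cyclic order, where $g=d-2$. Give each $z_l$ the levels $0,\dots,k$. Let $J(z)$ count the indices $l<g$ with $z_l\ne z_{l+1}$. Using the layers of Step 1, put

$$f(y,i,z)=W_{iz_1}+\xi_i^y+\zeta^y_{z_g}-21J(z).$$

This vector lies in the model. The cells with $J(z)=0$ form the three-way table of Step 1. A cell with $J(z)>0$ lies in $I_+$ if $(y,i)=(y_0,0)$, and in $I_-$ otherwise.

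Let $x\in H_0$. Its restriction $\bar x$ to the three-way table lies in the space $H_0$ of Step 1. The difference $x(y,i,z)-x(y,0,z)$ depends on $z$ only through $z_1$, and $x(y,0,z)-x(y_0,0,z)$ depends on $z$ only through $z_g$. As $x(y_0,0,z)=0$, we obtain

$$x(y,i,z)=\bar x(i,z_1,y)-\bar x(0,z_1,y)+\bar x(0,z_g,y).$$

Conversely, by (4.2), this formula extends every $\bar x$ of Step 1 to an element of $H_0$. Hence (i)–(iii) hold, now with constant $6$, and $p=(2k+1)K+O(k^2)\sim2A^2$.

*Step 4: General classes.* Join two factors if some generator contains both. A class is decomposable if and only if this graph is chordal and each of its complete sets lies in a generator [Beeri, Fagin, Maier and Yannakakis (1983)].

If the second condition fails, let $V$ be a minimal complete set contained in no generator. Then $|V|\ge3$, and all proper subsets of $V$ lie in generators. Otherwise let $V$ be a chordless cycle of length at least four. Giving the factors outside $V$ one level turns $H(\mathfrak A)$ into one of the models above. □

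We now move the parameter in the direction $f$. The cells in $I_+$ become constraints, and those in $I_-$ disappear from the likelihood.

**LEMMA 2.** *Fix $H$ and $f$, and suppose that restriction to $I_0$ is injective on $H_0$. Let $v_\lambda\to v$ in $H$ as $\lambda\to\infty$, and put $u_\lambda=v_\lambda+\lambda f$. Suppose that*

$$\ell_0(x)=\sum_{i\in I_0}(n_ix_i-e^{v_i+x_i})$$

*has a maximizer $\hat x$ on $H_0$ for all counts. Then:*

(i) *For every $c$, $\ \sigma_{u_\lambda}(c)\to\max\{(c,x):x\in H_0,\ \sum_{I_0}e^{v_i}x_i^2\le1\}$.*

(ii) *Under $P_{u_\lambda}$ the mle exists with probability tending to one, and $\hat u-u_\lambda-\hat x\to0$ in probability.*

**PROOF.** Only the zero vector of $H$ vanishes on $I_+\cup I_0$. The unit balls of $\|\cdot\|_{u_\lambda}$ in $H$ are therefore uniformly bounded for large $\lambda$, and their limit points lie in the set in (i). Conversely, $\|x\|^2_{u_\lambda}\to\sum_{I_0}e^{v_i}x_i^2$ for $x\in H_0$. This proves (i).

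The counts on $I_0$ are tight and independent of the others, so we may fix them. Uniformly on compact sets, the log-likelihood at $u_\lambda+x$ is a constant plus $\ell_0(x)+\ell_+(x)+o_p(1)$, where

$$\ell_+(x)=\sum_{i\in I_+}\{(n_i-m_i)x_i-m_i\varphi(x_i)\}.$$

Let $x^\lambda$ maximize it over the closed Euclidean unit ball in $H$ around $\hat x$. Comparison with $\hat x$ gives $\ell_+(x^\lambda)\ge-O_p(1)$.

On $I_+$ we have $m_i\to\infty$ and $n_i-m_i=O_p(m_i^{1/2})$. Also $\varphi(t)/t^2$ is bounded away from zero on bounded sets. Hence $x^\lambda\to0$ on $I_+$ in probability. The component $y^\lambda$ of $x^\lambda$ orthogonal to $H_0$ thus tends to zero.

The points $x^\lambda$ and $\hat x+y^\lambda$ have the same value of $\ell_+$. Comparing them gives $\ell_0(x^\lambda-y^\lambda)\ge\ell_0(\hat x)-o_p(1)$. Strict concavity of $\ell_0$ on $H_0$ now yields $x^\lambda\to\hat x$. So the maximum is interior with probability tending to one, and by concavity it is then global. □

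**PROOF OF THEOREM 1.** Use Proposition 2 and put $M=A/(4\beta_0)$, where $\beta_0>0$ is a constant. Let $x^j\in H_0$ have coordinates $\tau_j=jM^{-1/2}$ and $\alpha=0$. Put

$$v^j=\log M+x^j,\qquad u^j=v^j+\lambda f\qquad(j=0,1).$$

The counts on $I_0$ follow (3.1), and Lemma 2 applies. Let $c$ be $(3M/2)^{1/2}$ times the log odds ratio of Proposition 2(iii).

For $x\in H_0$ with coordinates $(\tau,\alpha)$,

$$\sum_{I_0}e^{v_i^j}x_i^2=\{Me^{\tau_j}+w\mu(\tau_j)\}\tau^2+2\mu(\tau_j)\sum\alpha_r^2 .$$

The two coefficients are asymptotic to $3M/2$ and $2M$. By Lemma 2 and Proposition 2(ii), we can therefore choose $\lambda=\lambda(k)$ so large that, for $j=0,1$:

- $\kappa(u^j)\le145/M$ for large $k$, and $\sigma_{u^j}(c)\to1$;
- the mle exists with probability tending to one, and the total expectation on $I_-$ tends to zero;
- the Prohorov distance between $G_{u^j}$ and the law of $(3M/2)^{1/2}(\hat\tau-\tau_j)$ in (3.1) tends to zero.

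Since $p\sim2A^2$, part (a) follows for small $\beta_0$.

In (3.2) we have $B(0)\to B_0>0$, where $e^{B_0}-1+B_0/2=\beta_0$. Differentiation gives

$$B'(\tau)=-\frac{e^\tau(e^{B(\tau)}-1)}{e^{\tau+B(\tau)}+w}. \tag{4.3}$$

Consequently,

$$M^{1/2}\{B(\tau_1)-B(0)\}\to-\frac{e^{B_0}-1}{e^{B_0}+1/2}\ne0.$$

Translate both $G_{u^0}$ and $G_{u^1}$ by $-(3M/2)^{1/2}B(0)$. By Proposition 1 they then converge to normal laws with different means. As $\delta$ is translation invariant, there is $\eta>0$ such that $\delta(G_{u^0},G_{u^1})>2\eta$ eventually.

The two mean vectors $m^j=e^{u^j}$ agree on $I_+$. The special cell and the $2q$ bulk cells of $I_0$ give

$$D:=\sum_i\Big(\sqrt{m_i^0}-\sqrt{m_i^1}\Big)^2\to\tfrac14+\tfrac18=\tfrac38 .$$

The events $\{\delta(\hat G,G_{u^j})<\eta\}$, $j=0,1$, are disjoint. The sum of the two error probabilities is thus at least

$$\sum_nP_{u^0}(n)\wedge P_{u^1}(n)\ \ge\ \frac12\Big(\sum_n\sqrt{P_{u^0}(n)P_{u^1}(n)}\Big)^2=\frac12e^{-D}.$$

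Since $\frac12e^{-3/8}>\frac13$, part (b) follows. □

**PROOF OF THEOREM 4.** Under the above $u^0$, the error of the estimated log odds ratio tends to $B_0>0$ in probability. This proves (a).

For (b), construct $u^0$ and $c$ in the same way with $M=A^{4/3}/\gamma$. For small $\gamma>0$ we have $\kappa p^{2/3}\le\varepsilon$ eventually. Now

$$\beta\to0,\qquad M^{1/2}\beta\to\infty,\qquad M^{1/2}\beta^2\to\gamma^{3/2}/16 .$$

For $\tau\to0$, equations (3.2) and (4.3) give $B(\tau)\sim2\beta/3$ and $B'(\tau)\sim-4\beta/9$. By Proposition 1, $\hat\tau=(2\beta/3)(1+o_p(1))$. Hence

$$M^{1/2}\{B(\hat\tau)-B(0)\}\to-\gamma^{3/2}/54$$

in probability.

The fitted value of $\nu_r$ is $\Delta_r$, and $\sum\Delta_r^4=O_p(qM^2)$ by (4.1). Proposition 1 holds along every admissible parameter sequence, so it also holds in probability at the fitted parameter. After a common translation, the true and bootstrap laws in (3.1) therefore tend to different normal laws.

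It remains to return to the full table. For fixed $k$ and $\lambda\to\infty$, Lemma 2 gives $\hat u=v^0+\hat x+o_p(1)+\lambda f$. Apply Lemma 2 again, with $v=v^0+\hat x$. It shows that the distance between $G_{\hat u}$ and the bootstrap law in (3.1) tends to zero in probability. A sufficiently large $\lambda(k)$ gives (b). □

## 5. Proofs—consistent estimators

Write $\vartheta=\kappa p^{1/2}$, $\rho=(\kappa p)^{1/2}$ and $\boldsymbol\kappa=(\kappa_i:i\in I)$. Then $\kappa^{1/2}\rho=\vartheta$, and $\|\boldsymbol\kappa\|\le\rho$ by (2.1). The letter $C$ denotes absolute constants.

**LEMMA 3.** *If $v\in H$ and $\kappa(v)^{1/2}\sigma_v(z)\le1/4$, then $U(e^v+z)$ exists and $\|U(e^v+z)-v\|_v\le2\sigma_v(z)$.*

**PROOF.** The equation for $x=U(e^v+z)-v$ is

$$x=\pi_v(e^{-v}z)-\pi_v\varphi(x). \tag{5.1}$$

On the ball $\|x\|_v\le2\sigma_v(z)$ in $H$ we have $\|x\|_\infty\le1/2$, so that $|\varphi(x)|\le|x|/2$. The right side of (5.1) maps this ball into itself, and Brouwer's theorem applies. □

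**LEMMA 4.** *For $v,x,y\in H$,*

$$\Big|\frac d{ds}(y,h(v+sx))\Big|_{s=0}\le\kappa(v)\|x\|_v\|y\|_v .$$

**PROOF.** Let $P$ be the Euclidean projection onto $e^{v/2}H$, and let $X,Y$ be the diagonal matrices of $x,y$. The derivative of $P$ in direction $x$ is $(XP+PX)/2-PXP$. The derivative in question is therefore $\operatorname{tr}\{PY(\mathrm{Id}-P)XP\}$. By the Schwarz inequality its square is at most $\sum h_i(v)y_i^2\cdot\sum h_i(v)x_i^2$. □

**LEMMA 5.** *Assume $\kappa\le1$. Put $\omega=e^{|L|}-1$ and $\Lambda=(\sum h_i\omega_i^4)^{1/4}$. For $y\in H$ with $\|y\|=1$:*

(i) *$E\omega_i^s\le C\kappa_i^{s/2}$ for $1\le s\le6$.*

(ii) *$\langle\omega,y^2\rangle\le\Lambda$ and $E\Lambda^4\le C\vartheta^2$.*

(iii) *$E\|\varphi(L)-\boldsymbol\kappa/2\|^2\le C\rho^2$ and $E\langle y,\varphi(L)-\boldsymbol\kappa/2\rangle^2\le C(\kappa+\vartheta^2)$.*

**PROOF.** Since $\langle y,L\rangle=(y,n-m)$ and $\|y\|_\infty\le1$,

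$$\log Ee^{s\langle y,L\rangle}=\sum m_i\varphi(sy_i)\le\varphi(|s|). \tag{5.2}$$

Each $L_i$ equals $\kappa_i^{1/2}\langle y',L\rangle$ for some unit vector $y'\in H$. Convexity gives $\omega_i\le\kappa_i^{1/2}(e^{|\langle y',L\rangle|}-1)$, and (i) follows.

For (ii), apply Jensen's inequality with the probability weights $m_iy_i^2\le h_i$, and then use (i).

The first bound in (iii) follows from $\varphi(L)\le\omega^2$. For the second, note that $|\varphi(L)-L^2/2|\le\omega^3$. The root mean square of $\langle y,\varphi(L)-L^2/2\rangle$ is thus at most $C\sum m_i|y_i|\kappa_i^{3/2}\le C\vartheta$.

Next put $g^j=\pi(1_j/m)$ and $Q_{jl}=\langle yg^j,g^l\rangle$. Then

$$\langle y,L^2\rangle=\sum_{j,l}Q_{jl}(n_j-m_j)(n_l-m_l).$$

This has mean $\langle y,\boldsymbol\kappa\rangle$ and variance $2\sum m_jm_lQ_{jl}^2+\sum m_jQ_{jj}^2$. Using $g^j_i=g^i_j$ and $\|g^j\|^2=\kappa_j$, we get

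$$\sum_{j,l} m_jm_lQ_{jl}^2=\sum_jm_j\|\pi(yg^j)\|^2\le\sum_im_iy_i^2\kappa_i\le\kappa .$$

Also $|Q_{jj}|\le\kappa^{1/2}\kappa_j$. The variance is therefore at most $2\kappa+\vartheta^2$. □

**PROOF OF PROPOSITION 3.** Since $\sigma(h)\le\rho$, Lemma 3 gives the assertion about $b(u)$.

We treat both expansions together. Take $b=b(u)$ for $\hat u$ and $b=0$ for $u^\circ$, and call the remainder $R$ in either case. With $S=b+R$, equation (5.1) becomes

$$R=-\pi\{\varphi(L)-\boldsymbol\kappa/2\}-\pi\{(e^L-1)(e^S-1)\}-\pi\{\varphi(S)-\varphi(b)\}. \tag{5.3}$$

Fix $\Gamma\ge1$. Let $\Omega$ be the event that $\|\varphi(L)-\boldsymbol\kappa/2\|\le\Gamma\rho$ and $\Lambda\le1/12$. By Lemma 5, $P(\Omega^c)\le C/\Gamma^2+o(1)$.

Work on $\Omega$, and let $R\in H$ satisfy $\|R\|\le2\Gamma\rho$. Then $\|S\|\le3\Gamma\rho$, and eventually $\|S\|_\infty\le3\Gamma\vartheta\le1$. For a unit vector $y\in H$, Lemma 5(ii) and the Schwarz inequality give $\langle|y|,\omega|S|\rangle\le\Lambda\|S\|$. The three terms in (5.3) thus have norms at most

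$$\Gamma\rho,\qquad 2\Lambda\|S\|\le\Gamma\rho/2,\qquad 10\Gamma^2\vartheta\rho .$$

Eventually their sum is at most $2\Gamma\rho$. Brouwer's theorem gives a solution in this ball, and by uniqueness of $U$ it is the required remainder.

To bound contrasts of $R$, put

$$\chi^2=\sup\{E1_\Omega\langle y,R\rangle^2:y\in H,\ \|y\|=1\}<\infty .$$

Each coordinate is itself a contrast, so $E1_\Omega R_i^2\le\kappa\chi^2$. For unit $y\in H$ this gives $E1_\Omega\|yR\|^2\le\kappa\chi^2$. Lemma 5(i) gives $E\|y\omega\|^2\le C\kappa$.

Since $|\varphi(S)-\varphi(b)|\le2(|S|+|b|)|R|$, equation (5.3) implies that on $\Omega$

$$|\langle y,R\rangle|\le|\langle y,\varphi(L)-\boldsymbol\kappa/2\rangle|+6\Gamma\rho\|y\omega\|+8\Gamma\rho\|yR\| .$$

Taking root mean squares yields

$$\chi\le C(\kappa^{1/2}+\Gamma\vartheta)+8\Gamma\vartheta\chi .$$

Hence $\chi\to0$. Finally, $(c,R)=\langle\pi(c/m),R\rangle$, and $\Gamma$ was arbitrary. □

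**PROOF OF THEOREM 2.** The identity in (5.2), with $\|y\|_\infty\le\kappa^{1/2}\to0$, shows that $(c,L)\to N(0,1)$. By Proposition 3,

$$\delta\big(G_u,\ N((c,b(u)),1)\big)\to0. \tag{5.4}$$

This holds along every sequence with $\kappa p^{1/2}\to0$ and $\sigma(c)\to1$. It therefore holds in probability at random parameters which satisfy these two conditions in probability.

Consider the random convex set

$$V=\{u+sL+S:\ 0\le s\le1,\ S\in H,\ \|S\|_\infty\le\vartheta^{1/2}\}.$$

With probability tending to one it contains $u$, $\hat u$ and $u^\circ$. For $v\in V$ we have $|e^{v-u}-1|\le e^{\sqrt\vartheta}(1+\omega)-1$. By Lemma 5(ii), $\|y\|_v/\|y\|\to1$ in probability, uniformly in $v\in V$ and nonzero $y\in H$. The same then holds for $\sigma_v/\sigma$ and $\kappa(v)/\kappa$.

Integrating Lemma 4 along segments gives, with probability tending to one,

$$\sigma\big(h(v)-h(v')\big)\le2\kappa\|v-v'\|\qquad(v,v'\in V). \tag{5.5}$$

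As $E\|L\|^2=p$, it follows that $\sigma(h(\hat u)-h(u))=O_p(\vartheta)$.

The value $U(x)$ depends only on $x$ modulo $H^\perp$, so

$$\tilde u=U\big(e^{u^\circ}+\tfrac12\{h(\hat u)-h(u)\}\big).$$

By Lemma 3 at $u^\circ$, the estimator $\tilde u$ exists with probability tending to one and $\|\tilde u-u^\circ\|=O_p(\vartheta)$. In particular $\|\tilde u-\hat u\|=O_p(\rho)$, and $\tilde u\in V$ with probability tending to one. Thus (5.4) holds in probability at $\tilde u$.

In the same way,

$$\tilde u+b(\tilde u)=U\big(e^{\hat u}+\tfrac12\{h(\hat u)-h(\tilde u)\}\big).$$

Lemma 3 at $\hat u$ and (5.5) give $\|\tilde u+b(\tilde u)-\hat u\|=O_p(\kappa\rho)=o_p(1)$. Using Proposition 3 once more,

$$(c,b(\tilde u))=(c,\hat u-u^\circ)+o_p(1)=(c,b(u))+o_p(1).$$

The normal approximations (5.4) at $u$ and at $\tilde u$ therefore agree asymptotically. □

**PROOF OF THEOREM 3.** We use the following formulas for decomposable models [Sauermann (1989), Section 5 and Lemma 6]. The mle exists if all the marginal totals $n_j$ are positive, and then $(c,\hat u-u)=\sum^\pm c_j\log(n_j/m_j)$. Moreover,

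$$(c,L)=\sum\nolimits^\pm c_j\frac{n_j-m_j}{m_j},\qquad \sigma(c)^2=\sum\nolimits^\pm\frac{c_j^2}{m_j}.$$

Each margin $E$ involved satisfies $H(E)\subset H$. It therefore has at most $p$ cells, with $m_j\ge1/\kappa$ and $\sum_jc_j^2/m_j\le\sigma(c)^2$. In particular, the mle fails to exist with probability at most $Tpe^{-1/\kappa}\to0$. The assumption also implies $\kappa\to0$.

Let $X$ be Poisson with mean $\mu\ge1$. From $E(X+1)^{-4}\le24\mu^{-4}$ and the Schwarz inequality,

$$E\{(X+1)^{-1}-\mu^{-1}\}^2\le C\mu^{-3}. \tag{5.6}$$

Hence the variance estimate is $\sigma(c)^2+O_p(\kappa^{1/2})$.

Both $g(x)=\log(x\vee1)$ and $g(x)=\psi(x+1)$ satisfy

$$|g(x+1)-g(x)-(x+1)^{-1}|\le2(x+1)^{-2}\qquad(x=0,1,\dots).$$

The Poisson variance inequality $\operatorname{Var}F(X)\le\mu E\{F(X+1)-F(X)\}^2$ [Cacoullos (1982)] and (5.6) give $\operatorname{Var}\{g(X)-X/\mu\}\le C\mu^{-2}$. The totals within one margin are independent, so for both functions

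$$\sum\nolimits^\pm c_j\{g(n_j)-Eg(n_j)\}=(c,L)+O_p(\kappa^{1/2}). \tag{5.7}$$

The digamma transform is nearly unbiased for the logarithm [cf. Grassberger (1988)]. Indeed $\frac d{d\mu}E\psi(X+1)=(1-e^{-\mu})/\mu$, whence

$$0\le E\psi(X+1)-\log\mu=\int_\mu^\infty\frac{e^{-s}}s\,ds\le\frac{e^{-\mu}}\mu .$$

Weighted by $|c_j|$, these errors sum to at most $\sigma(c)(\kappa p)^{1/2}e^{-1/\kappa}\to0$ in each margin.

Put $b_c=\sum^\pm c_j\{E\log(n_j\vee1)-\log m_j\}$. By (5.7), the estimated mean is $b_c+o_p(1)$, while $(c,\hat u-u)=b_c+(c,L)+o_p(1)$. Since $(c,L)\to N(0,1)$, the theorem follows. □

## 6. Discussion

In a decomposable model the error of the mle in each cell is a signed sum of errors in a few marginal totals. Small biases then have no way to accumulate in one cell. In a nondecomposable model, the constraints of Lemma 1 can concentrate the effect of about $p/2$ nuisance parameters in a single log odds ratio. The resulting bias is of order $\kappa p^{1/2}$, and so is its derivative with respect to that log odds ratio. Unless this derivative tends to zero, the bias cannot be estimated accurately enough.

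Theorem 1 concerns the distribution of the centered mle, which is the target of Sauermann's bootstrap. It does not exclude valid confidence intervals based on other statistics.

Sharpness here refers to conditions stated in terms of $\kappa$ and $p$. Our examples have very unequal cell expectations and very unequal numbers of levels. We do not know whether the same boundary holds for a fixed nondecomposable class when the cell expectations have bounded ratios. Product multinomial sampling, which Sauermann's theorem also covers, has not been treated.
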